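\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pw}{\mathrm{poly}(w)}
\newcommand{\relu}{\mathrm{ReLU}}

\title{Lower bounds for transformers with two and three layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove unconditional lower bounds for explicit languages against softmax transformers with two and three layers of unmasked attention. The size of a transformer accounts for its width, number of heads and precision. We show that a regular language requires size $n^{\Omega(1)}$ with two layers. With three layers, the Jacobi symbol requires size $n^{\Omega(1)}$ if the positional encoding has constant dimension. The same holds for encodings of any dimension if the precision is logarithmic and the scores in the last layer are moderate. We also separate three layers from four for constant-dimension transformers. Bounds of this kind were previously known for one layer.
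\end{abstract}

\section{Introduction}
A standard way to measure the power of the transformer architecture~\cite{vaswani} is to ask which formal languages it recognizes, and with how many layers. For the parity language the answer is now known. Hahn~\cite{hahn} showed that with bounded parameters it can be recognized only with vanishing confidence. Chiang and Cholak~\cite{cc} gave a 2-layer transformer for it. Kozachinskiy and Steifer~\cite{ks} gave a 3-layer one which is \emph{completely uniform}, meaning that no part of it depends on the input length (two layers are enough for this too~\cite{xie}). They asked whether one layer suffices, and Kozachinskiy, Steifer and Wa{\l}\c{e}ga~\cite{ksw} proved that it does not; see also~\cite{hsu}.

However, one layer is also where the lower bound methods stop. Communication complexity~\cite{sht,peng,bhat} and VC dimension~\cite{strassen} give many problems that are hard for one layer. For more layers, the bounds of Chen, Peng and Wu~\cite{cpw} depend on the causal mask. Dooley et al.~\cite{dooley} show by counting that hard languages over a finite alphabet exist, but do not exhibit one. Sensitivity arguments such as Hahn's give nothing once we allow the polynomially large weights or polynomially small outputs that are used for parity. For unmasked attention, Chakrabarti, Pitassi and Alman~\cite{cpa} describe even two layers as far beyond known techniques. Some difficulty is to be expected, since polynomial bounds for every constant depth would give new bounds for circuits with symmetric gates~\cite{cpw}.

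In this paper, we prove lower bounds for two and three layers. They hold for transformers whose parameters and positional encoding depend arbitrarily on the input length $n$. A transformer has \emph{size} at most $w$ if its width and number of heads are at most $w$, its parameters are at most $2^w$ in absolute value, and its output is never closer to zero than $2^{-w}$.
\begin{itemize}
\item With two layers, the regular language ``$x_1x_2+x_3x_4+\ldots$ is even'' requires size $n^{\Omega(1)}$ (Theorem~\ref{thm_two}).
\item With three layers, the Jacobi symbol requires size $n^{\Omega(1/D)}$, where $D$ is the dimension of the positional encoding (Theorem~\ref{thm_three}). For constant-dimension transformers, the bound is polynomial.
\item The bound is polynomial for every $D$ if the parameters and the inverse of the output are polynomially bounded, and the scores in the last layer are at most a small power of $n$ (Theorem~\ref{thm_wide}).
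\item For $C=2$ and $C=3$, there is a language that has a completely uniform $(C+1)$-layer transformer of size $O(\log n)$, but no constant-dimension $C$-layer transformer of size $n^{o(1)}$ (Theorems~\ref{thm_two}, \ref{thm_upper} and~\ref{thm_four}). These are the next two steps of the hierarchy whose first step is parity.
\end{itemize}

The 2-layer bound is by sign-rank, as for depth-2 threshold circuits~\cite{forster,fklmss}. It uses the 1-layer protocol of~\cite{sht,peng} and rational approximation of ReLU networks~\cite{newman,telgarsky}, which Hsu~\cite{hsu} applied to one layer. For three layers we treat most of the input as a table and count descriptions, as Andreev~\cite{andreev} did for formulas and Kane and Williams~\cite{kw} did for threshold circuits. The main new step is to remove the first attention layer, and we do it in two ways. One finds many positions that almost no query can tell apart. The other combines random restrictions with a density increment argument.

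It remains open to prove a 3-layer bound without either of our two assumptions, and to prove any bound for four layers. Our methods also do not cover the model of~\cite{ks} when the growth of the positional encoding and the decay of the output are entirely unrestricted.

\section{Preliminaries}
An attention layer of dimension $d$ with $H$ heads is given by matrices $K_h,Q_h,O_h\in\R^{d\times d}$, $h\in[H]$, and a ReLU network $\mathcal N\colon\R^d\to\R^d$. On input $(f_1,\ldots,f_n)$, its output at position $i$ is
\[
\mathcal N\Big(f_i+\sum_{h=1}^H O_h\frac{U_h}{V_h}\Big),\qquad
U_h=\sum_{j=1}^n e^{\langle q_h,f_j\rangle}f_j,\qquad V_h=\sum_{j=1}^n e^{\langle q_h,f_j\rangle},\qquad q_h=K_h^{\top}Q_hf_i .
\]
We call $q_h$ a \emph{query} and $\langle q_h,f_j\rangle$ a \emph{score}. The depth of the networks $\mathcal N$ is bounded by an arbitrary constant, on which all hidden constants may depend.

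\begin{definition}
A transformer for length $n$ consists of a sequence of attention layers, a letter embedding $\ell\colon\{0,1\}\to\R^d$ and a positional encoding $p\colon[n]\to\R^d$. On $x\in\{0,1\}^n$, the layers are applied to the vectors $f_i=\ell(x_i)+p(i)$. The output is the first coordinate of the final vector at position $1$. The transformer recognizes $L$ if the output is positive for $x\in L$ and negative for $x\notin L$.

Its \emph{size} is the least integer $w\ge2+\log_2n$ such that
\begin{itemize}
\item $d$, $H$ and the number of neurons in each network are at most $w$;
\item all parameters, including the coordinates of $\ell$ and $p$, have absolute value at most $2^w$;
\item on every input, the output has absolute value at least $2^{-w}$.
\end{itemize}
Its positional encoding has dimension at most $D$, where $D\ge1$, if $p(1),\ldots,p(n)$ span a space of dimension at most $D$.
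\end{definition}

All computations are exact, over the reals. As in~\cite{ks}, a transformer is \emph{completely uniform} if it has one head per layer and uses the same layers, the same $\ell$ and the same $p\colon\mathbb N\to\R^d$ for every $n$.

We write $\pw$ for $w^{O(1)}$, measure vectors in the maximum norm, and assume in the lower bounds that $n$ is large. We use two elementary facts throughout.

First, with a constant number of layers, all intermediate vectors have norm at most $2^{\pw}$. Moreover, changing the inputs of a layer by $\varepsilon\le1$ changes all later vectors by at most $2^{\pw}\varepsilon$. This is because attention takes convex combinations, and softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. If $w$ and all parameters are $n^{O(1)}$, both bounds hold with $n^{O(1)}$ in place of $2^{\pw}$.

Second, the \emph{summary} of a nonempty set $B$ of positions for a query $q$ is the pair
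\[
L_B=\ln\sum_{j\in B}e^{\langle q,f_j\rangle},\qquad \mu_B=e^{-L_B}\sum_{j\in B}e^{\langle q,f_j\rangle}f_j .
\]
If $B'$ is the complement of $B$, the head computes $\mu_B/(1+e^{L_{B'}-L_B})+\mu_{B'}/(1+e^{L_B-L_{B'}})$. Hence, to get this value with any given accuracy $2^{-\pw}$, it is enough to know $\pw$ bits of each summary.

The next lemma is a form of the rational approximation of~\cite{newman,brs,telgarsky}.

\begin{lemma}\label{lem_poly}
Let $\mathcal N$ be a network of a transformer of size $w$, and let $R\ge w$. There is a polynomial $\Pi(U,V)$ in $U\in\R^d$, $V\in\R$, of degree $R^{O(1)}$, with integer coefficients whose absolute values sum to at most $2^{R^{O(1)}}$, with the following property. If $V>0$, $\|U/V\|\le2^R$ and $|\mathcal N(U/V)_1|\ge2^{-R}$, then $\Pi(U,V)$ has the same sign as $\mathcal N(U/V)_1$.
\end{lemma}
\begin{proof}
Put
\[
S(t)=\prod_{a=0}^{2k}(2^kt+2^a)^{2k},\qquad \rho(t)=\frac{t\,S(t)}{S(t)+S(-t)}.
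\]
The denominator is positive on $\R$, and $\rho(t)$ lies between $0$ and $t$. For $2^{-k}\le t\le2^k$, the factor with $2^a\le2^kt\le2^{a+1}$ gives $S(-t)\le9^{-k}S(t)$. So $|\rho-\relu|\le2^{-k}$ on $[-2^k,2^k]$.

Round the weights of $\mathcal N$ to multiples of $2^{-k}$ and replace $\relu$ by $\rho$. For a suitable $k=R^{O(1)}$, this changes the output by less than $2^{-R}$ on inputs of norm at most $2^R$. The neurons of each layer can now be written as integer polynomials over a common, everywhere positive denominator. Each layer multiplies the degree and the logarithm of the sum of absolute coefficients by at most $R^{O(1)}$. Let $\Pi$ be the homogenization of the final numerator.
\end{proof}

The \emph{sign-rank} of a $\pm1$ matrix is the least rank of a real matrix with the same signs. Forster~\cite{forster} proved that an $a\times b$ sign matrix $M$ has sign-rank at least $\sqrt{ab}/\|M\|_2$, where $\|M\|_2$ is the spectral norm.

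\begin{lemma}\label{lem_forster}
Let $F\colon Y\times Z\to\{\pm1\}$, let $k\ge1$ be an integer, and suppose that for every $y_0\in Y$,
\[
\Pr_{y\in Y}\big[\,|\E_{z\in Z}F(y,z)F(y_0,z)|>2^{-k}\,\big]\le2^{-\sigma-k}.
\]
If $Y$ is split into at most $2^\sigma$ classes and $Z$ into at most $T$ classes, then on some product of two classes $F$ has sign-rank at least $2^{(k-1)/2}/T$.
\end{lemma}
\begin{proof}
In the largest class of $Y$ we can greedily choose $2^k$ rows with pairwise correlations at most $2^{-k}$ in absolute value. Their Gram matrix has norm at most $2|Z|$. By Forster's bound, these rows form a matrix of sign-rank at least $2^{(k-1)/2}$. This sign-rank is at most the sum of the sign-ranks over the classes of columns.
\end{proof}

\section{Two layers}
Split the positions between Alice and Bob. Let $Z$ and $Y$ be sets of assignments to their respective positions. The signs of the outputs of a transformer form a matrix indexed by $Y\times Z$.

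\begin{lemma}\label{lem_last}
For a transformer of size $w$ with two or three layers, there is $P_0=\pw$ with the following property. Suppose that for each position $i$, the vector that enters the last two layers at $i$ is, on $Y\times Z$, within $2^{-P_0}$ of a vector $\tilde f_i$ that depends only on $z$ or only on $y$. Then the sign-rank on $Y\times Z$ is at most $2^{\pw}$.
\end{lemma}
\begin{proof}
Give each $\tilde f_i$ to a player who knows it. The output of the next-to-last layer at position $i$ can be approximated by the following protocol. The owner of $\tilde f_i$ sends a rounding of it, which determines $H$ queries. For these queries, both players send rounded summaries of the vectors they own. This costs $\pw$ bits and gives an approximation $\tilde g_i$. We choose $P_0$ and the roundings so that running the last layer on $\tilde g_1,\ldots,\tilde g_n$ changes the output by at most $2^{-w-1}$.

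Any real function of $(\tilde g_1,\tilde g_i)$ is constant on each of $2^{\pw}$ rectangles that partition $Y\times Z$, so its rank is at most $2^{\pw}$. In the last layer at position $1$, each $V_h$ and each coordinate of $U_h$ is a sum of $n$ such functions. The last network is applied to $U/V$, where
\begin{equation}\label{eq_uv}
V=\prod_hV_h>0,\qquad U=V\tilde g_1+\sum_hO_hU_h\prod_{h'\ne h}V_{h'} .
\end{equation}
Rank is subadditive under sums and submultiplicative under entrywise products. Hence the matrix $\Pi(U,V)$, with $\Pi$ from Lemma~\ref{lem_poly} for $R=\pw$, has rank at most $2^{\pw}$. It has the required signs.
\end{proof}

Let $L_{\mathrm{IP}}$ be the regular language of words for which $x_1x_2+x_3x_4+\ldots$ is even. An unpaired last letter is ignored.

\begin{theorem}\label{thm_two}
Every 2-layer transformer that recognizes $L_{\mathrm{IP}}$ on length $n$ has size $n^{\Omega(1)}$.
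\end{theorem}
\begin{proof}
Give the odd positions to Alice and the even ones to Bob. By Lemma~\ref{lem_last}, the sign-rank is at most $2^{\pw}$. The matrix contains a Hadamard matrix of order $2^{\lfloor n/2\rfloor}$, so by Forster's bound its sign-rank is $2^{\Omega(n)}$.
\end{proof}

The same bound holds for the word problem of every finite non-abelian group, since Lemma~\ref{lem_last} does not use that the alphabet is binary. Indeed, let $aba^{-1}b^{-1}$ have order $r\ge2$. Then $\prod_{j\le k}a^{z_j}b^{y_j}a^{-z_j}b^{-y_j}=1$ if and only if $r$ divides $\sum_jy_jz_j$. By Sherstov~\cite{sherstov}, a predicate of $\sum_jy_jz_j$ that changes its value $s$ times on $\{0,\ldots,k\}$ has sign-rank $2^{\Omega(s/\log^5k)}$. Here $s=\Omega(k)$.

\section{Three layers}
For a word of length $n$, let $u$ and $v$ be the integers whose binary digits are its first $\lfloor n/2\rfloor$ letters and its next $\lfloor n/2\rfloor$ letters. Let $L_{\mathrm{Jac}}$ consist of the words for which $v$ is odd and the Jacobi symbol $\left(\frac uv\right)$ is $1$. This language is decidable in polynomial time.

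We fix $v$ to be a prime with $\lfloor n/2\rfloor$ binary digits, and for odd $n$ we fix the last letter. Let $r=\lfloor n/200\rfloor$, and consider $u=2^ry+z$, where $0\le z<2^r$ and $y$ lies in $Y=\{1,\ldots,2^{\lfloor n/2\rfloor-1-r}-1\}$. Then $0<u<v$, so $F(y,z)=\left(\frac{2^ry+z}{v}\right)$ is $\pm1$. We need only one property of $F$.

\begin{lemma}\label{lem_jac}
Let $4\log_2n\le m\le n/20$, let $W$ be a set of $2^m$ values of $z$, and let $G\colon W\to[-1,1]$. Then
\[
\Pr_{y\in Y}\big[\,|\E_{z\in W}F(y,z)G(z)|>2^{-m/4}\,\big]\le2^{1-n/20}.
\]
\end{lemma}
\begin{proof}
We use a consequence of Weil's theorem~\cite{ms}: if a polynomial of degree $t$ over $\mathbb F_v$ is not a constant times a square, then the sum of its Legendre symbols over an interval of length at most $v$ has absolute value at most $9t\sqrt v\ln v$.

Choose an even $t$ with $0.4n\le mt\le0.5n$, and expand the $t$-th moment of $\E_zFG$ as an average over $z_1,\ldots,z_t\in W$. The probability that every value occurs an even number of times is at most $(t/2^m)^{t/2}\le2^{-3mt/8}$. For any other tuple, $|\E_y\prod_aF(y,z_a)|\le9t\sqrt v\ln v/|Y|\le2^{-n/5}$. By Markov's inequality, the probability in the lemma is at most $2^{mt/4}(2^{-3mt/8}+2^{-n/5})\le2^{1-n/20}$.
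\end{proof}

\begin{theorem}\label{thm_three}
Every 3-layer transformer that recognizes $L_{\mathrm{Jac}}$ on length $n$, and whose positional encoding has dimension at most $D$, has size $n^{\Omega(1/D)}$.
\end{theorem}
\begin{proof}
The plan is to choose Alice's positions so that, after one message from each player, every output of the first layer is known to one of them. Alice's message will be short. Bob's will be long, but shorter than his input. Then Lemma~\ref{lem_last} deals with the other two layers. The precise statement is as follows.

\begin{lemma}\label{lem_cluster}
There is a constant $\kappa\ge1$ with the following property. Consider a 3-layer transformer of size $w$ whose positional encoding has dimension at most $D$. Let $0<\theta<1$ and $m\ge1$, and let $I\subseteq[n]$ satisfy $|I|\ge m(w/\theta)^{\kappa D}$. Then we can choose $A\subseteq I$ of size $m$, fix the letters in $I\setminus A$, and split
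\begin{itemize}
\item the assignments to $A$ into at most $2^{w^{\kappa D}}$ classes,
\item the assignments to $[n]\setminus I$ into at most $2^{(\theta n+m)w^\kappa}$ classes,
\end{itemize}
so that the sign-rank on each product of two classes is at most $2^{w^\kappa}$.
\end{lemma}

To derive the theorem, suppose that $w^D\le n^\delta$ for a small constant $\delta>0$. Let $I$ be the positions of the digits of $z$, let $m=4\lceil\sqrt n\rceil$ and let $\theta=w^{-\kappa}/100$. Lemma~\ref{lem_cluster} applies and splits $Y$ into at most $2^{n/50}$ classes. By Lemma~\ref{lem_jac}, the assumption of Lemma~\ref{lem_forster} holds with $k=m/4$ and $\sigma=n/50$. We obtain $(\sqrt n-1)/2-w^{\kappa D}\le w^\kappa$, which is false for small $\delta$.

\begin{proof}[Proof of Lemma~\ref{lem_cluster}]
We may assume that $D\le w$. In the first layer, each position has $2H$ possible queries, one for each letter and head. We count all $2nH$ of them with multiplicity. For a query $q$, order the positions $j\in I$ by decreasing $\max_b\langle q,\ell(b)+p(j)\rangle$. Call the first $10w$ positions the \emph{leaders} of $q$, and let $\tau_q$ be this maximum for the last leader. Fewer than $10w$ positions of $I$ can have a score above $\tau_q$.

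A \emph{test} is a pair of a query $q$ and a letter $b$. We identify it with the function
\[
\lambda(j)=\langle q,\ell(b)+p(j)\rangle-\tau_q ,
\]
which is affine in $p(j)$ and bounded by $2^{O(w)}$. The \emph{cuts} are the numbers $\pm((1+\frac1{4D})^a-1)$, $a=0,1,\ldots$, and $O(w^2)$ of them lie in this range. A test \emph{separates} $j$ and $j'$ if $\lambda(j)-c$ and $\lambda(j')-c$ have different signs in $\{-,0,+\}$ for some cut $c$. If it does not, then
\begin{equation}\label{eq_close}
|\lambda(j')-\lambda(j)|\le\frac{1+|\lambda(j)|}{4D}.
\end{equation}

\emph{Finding a cluster.} We use a packing argument of Dudley~\cite{dudley}. Let $\eta=\theta/(4DH)$, and sample $\lceil3w/\eta\rceil$ tests independently. As $n^2e^{-3w}<1$, there is a sample that separates every pair of positions which is separated by more than an $\eta$ fraction of all tests. Now, $s$ affine functions on $\R^D$ have at most $(2s+1)^D$ sign patterns. So the sample splits $I$ into $(w/\theta)^{O(D)}$ parts, within which it separates no pair. Let $B$ be the largest part. If $\kappa$ is large enough, then $|B|\ge\max\{2m,10w\}$.

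Fix $j_0\in B$. Among the vectors $p(j)-p(j_0)$, $j\in B$, choose a basis of their span that has the largest volume. Let it correspond to $j_1,\ldots,j_{D'}$, where $D'\le D$. By Cramer's rule, for every $j\in B$,
\begin{equation}\label{eq_basis}
p(j)=p(j_0)+\sum_{a=1}^{D'}c_{j,a}\big(p(j_a)-p(j_0)\big),\qquad c_j\in[-1,1]^{D'}.
\end{equation}
Call a position $i\in[n]$ \emph{bad} if one of its $4H$ tests separates $j_0$ from some $j_a$. There are at most $D\eta\cdot4nH=\theta n$ bad positions.

\emph{Choosing $A$.} Keep each element of $B$ with probability $1/2$, and give each position of $I$ a random letter. With probability at least $1/4$, independently, a given leader of $q$ is not kept and gets its best letter. As $2nH(3/4)^{10w}<1/2$, there is an outcome in which every query has such a leader and at least $m$ positions are kept. Let $A$ consist of $m$ kept positions, and fix the chosen letters in $I\setminus A$. From now on, every query $q$ gives a score of at least $\tau_q$ to some fixed position.

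\emph{Alice's classes.} Let $P=\pw$ be a large integer, and let $\lambda$ be a test of a position that is not bad. By \eqref{eq_close} and \eqref{eq_basis},
\[
|\lambda(j)-\lambda(j_0)|\le(1+|\lambda(j_0)|)/4\qquad\text{for all }j\in B.
\]
We cannot have $\lambda(j_0)>2P$, because then $\lambda$ would be positive on all of $B$, while $|B|\ge10w$. Two cases remain.
\begin{itemize}
\item If $\lambda(j_0)<-2P$, then $e^{\lambda(j)}\le2^{-P}$ for all $j\in B$.
\item If $|\lambda(j_0)|\le2P$, then $\lambda(j)$ is an affine function of $c_j$ whose absolute coefficients sum to at most $3P$. By truncating the Taylor series, $e^{\lambda(j)}$ is within $2^{-P}$ of a polynomial in $c_j$ of degree $20P$ whose absolute coefficients sum to at most $e^{3P}$. (Such expansions of attention are used in~\cite{as}.)
\end{itemize}
The coordinates of $\ell(b)+p(j)$ are also affine in $c_j$, with coefficients bounded by $2^{O(w)}$.

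The class of an assignment $z$ to $A$ records, for both letters $b$ and every monomial $\phi$ of degree at most $20P+1$, the number
\[
\sum_{j\in A:\ z_j=b}\phi(c_j),
\]
rounded to a multiple of $2^{-6P}$. There are at most $(20P+2)^D$ monomials, so there are $2^{w^{O(D)}}$ classes.

Let $i\notin A$ be a position that is not bad. Its queries do not depend on $z$. Take one of them, $q$, and multiply the numerator and the denominator of its head by $e^{-\tau_q}$. By the two cases above, both change by at most $2^{-P+O(w)}$ when $z$ changes within its class. The denominator is at least $1$, and the ratio is bounded by $2^{O(w)}$. So the ratio also changes by at most $2^{-P+O(w)}$. We take $P$ so large that the output of the first layer at $i$ changes by at most $2^{-P_0}$, with $P_0$ from Lemma~\ref{lem_last}.

\emph{Bob's classes.} At most $\theta n+m$ positions are bad or lie in $A$. For each of them, the class of an assignment $y$ to $[n]\setminus I$ records its letter, if this letter is part of $y$, and the rounded summaries of $[n]\setminus A$ for its $2H$ queries. With $\pw$ bits per position, the outputs of the first layer at these positions change by at most $2^{-P_0}$ when $y$ changes within its class.

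Thus, on a product of two classes, each output of the first layer is within $2^{-P_0}$ of a function of $y$ alone or of $z$ alone. It remains to apply Lemma~\ref{lem_last}.
\end{proof}
This completes the proof of Theorem~\ref{thm_three}.
\end{proof}

\section{Three layers with any positional encoding}
We now drop the assumption on the dimension of the positional encoding. A \emph{random $m$-face} of $\{0,1\}^N$ is obtained by choosing $m$ coordinates at random and fixing the others to random bits. We need a simple restriction lemma for polynomials, in the spirit of~\cite{kkl}.

\begin{lemma}\label{lem_restr}
Let $\Delta\ge1$ be a constant. Let $P\colon\{0,1\}^N\to\mathbb Z$ be a polynomial of degree at most $\Delta$ with $|P|\le n^{O(1)}$, and let $1\le m\le N^{1/(12\Delta)}$. Then the sign of $P$, as an element of $\{-,0,+\}$, is constant on a random $m$-face with probability $1-O(N^{-1/6}\log n)$.
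\end{lemma}
\begin{proof}
Kane~\cite{kane} proved that a polynomial threshold function of constant degree has average sensitivity at most $\sqrt N(\log N)^{O(1)}$. So, for any number $c$, the predicate $P\ge c$ changes along a random edge of $\{0,1\}^N$ with probability $O(N^{-1/3})$. Put $\varepsilon=(2m+2)^{-\Delta}/2$, and consider the $O(\varepsilon^{-1}\log n)$ thresholds $c=\pm(1+\varepsilon)^a/2$, $a=0,1,\ldots$, in the range of $P$.

Let $\xi$ be a random point of the face. At most $(m+1)^\Delta$ points of the face are within distance $\Delta$ of $\xi$. Connect them by a tree, defined in terms of a random order of the free coordinates. Each edge of this tree is a uniformly random edge of $\{0,1\}^N$. Hence, except with probability $O(m^{2\Delta}N^{-1/3}\log n)$, no threshold separates the values of $P$ at these points. In that case they are all within $\varepsilon|P(\xi)|$ of $P(\xi)$.

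Write $P$ on the face as a multilinear polynomial with origin $\xi$. Each nonconstant coefficient is an alternating sum of at most $2^\Delta$ of these values, so it is at most $2^\Delta\varepsilon|P(\xi)|$ in absolute value. Thus $|P-P(\xi)|\le|P(\xi)|/2$ on the whole face.
\end{proof}

\begin{theorem}\label{thm_wide}
For every $C$ there is $\delta>0$ such that, for all large $n$, no 3-layer transformer with the following properties recognizes $L_{\mathrm{Jac}}$ on length $n$:
\begin{itemize}
\item its size and the absolute values of its scores in the last layer are at most $n^\delta$;
\item in absolute value, its parameters are at most $n^C$ and its output is always at least $n^{-C}$.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that there is such a transformer, and put $w=\lceil n^\delta\rceil$. Hidden constants may depend on $C$, but not on $\delta$. So, by choosing $\delta$ last, we can make each $\pw$ below smaller than any fixed power of $n$.

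The plan is as follows. We describe the first two layers by sums of simple functions, called gates. The last layer then forces $F(y,\cdot)$ to be correlated, for every $y$, with the event that a few such sums take given values. We will find $y$ for which no such correlation exists.

Among the digits of $z$, choose $N=\lfloor\sqrt r\rfloor$ disjoint \emph{blocks} of $N$ positions each, and set the other digits of $z$ to $0$. An \emph{$m$-cube} is given by $m$ blocks, two assignments to each of them (possibly equal), and one assignment to all other positions of the word. We identify it with $\{0,1\}^m$. Fix a constant $c$ such that an error $n^{-c}$ in the outputs of the second layer changes the last scores by at most $1$ and the output by at most $n^{-C}/4$.

\begin{lemma}\label{lem_gates}
There are constants $\gamma>0$, $\Delta\ge1$ and a family of $2^{\pw}$ functions on $\{0,1\}^n$, called \emph{sums}, with the following properties. Each is a sum of at most $n$ \emph{gates}, which are integer-valued functions bounded by $n^{O(1)}$, and:
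\begin{itemize}
\item[(a)] each output of the second layer is computed to within $n^{-c}$ by a decision tree that asks for the values of $\pw$ sums;
\item[(b)] for each gate and each set $B$ of positions, the assignments to $B$ split into $2^{\pw}$ classes, so that changing the assignment within its class never changes the value of the gate;
\item[(c)] for each gate, each $N$-cube and each $m\le N^\gamma$, the gate is a polynomial of degree at most $\Delta$ on a random $m$-face of the cube with probability at least $1-\pw N^{-\gamma}$.
\end{itemize}
\end{lemma}

We prove this lemma at the end. A \emph{pattern} is a nonempty list of sums with prescribed values. We identify it with the indicator $G$ of the event that all the sums take these values.

\emph{Step 1: correlation.} We claim that, for some $k=\pw$ and every $y\in Y$, there is a pattern $G$ with at most $k$ sums such that
\begin{equation}\label{eq_corr}
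|\E_z\,F(y,z)G(y,z)|\ge2^{-k}.
\end{equation}
Run the last layer on the approximations from (a). All its scores lie in $[-w-1,w+1]$. So we can round the terms of $U_h$ and $V_h$, the entries of $O_h$ and the vector at position $1$ to multiples of $2^{-O(w)}$, changing the output by at most $n^{-C}/4$. Each term is determined by two decision trees, and each leaf of a tree is a pattern.

Form $U$ and $V$ as in \eqref{eq_uv}, scale them by a common factor to make them integers, and apply Lemma~\ref{lem_poly}. A product of patterns is a pattern. Hence $\Pi(U,V)=\sum_a\alpha_aG_a$, where $\sum_a|\alpha_a|\le2^k$ and each pattern $G_a$ has at most $k$ sums, for some $k=\pw$. This is a nonzero integer with the sign of $F$, so $\E_z[F\cdot\Pi(U,V)]\ge1$. The claim follows.

\emph{Step 2: choosing $y$.} Let $m=\lfloor N^{\min\{\gamma,1/\Delta\}}\rfloor$. Call a gate \emph{wild} on an $m$-cube if it is not a polynomial of degree at most $\Delta$ there. Let $G$ be a pattern with at most $k$ sums, so that it has at most $kn$ gates, counted with multiplicity. Call an $m$-cube \emph{good} for $G$ if its $2^m$ points are distinct and at most $n/w^{\kappa'}$ gates of $G$ are wild on it. Here $\kappa'$ is a large constant.

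The values of $z$ on a good cube, and the values of $G$ on it, are determined by the following data, with no further knowledge of $y$:
\begin{itemize}
\item the chosen blocks and the assignments to the digits of $z$, in $2r+N$ bits;
\item the pattern, in $\pw$ bits;
\item for each sum, the total of its non-wild gates; this is a polynomial of degree at most $\Delta$, given by its values at the $O(N)$ points of weight at most $\Delta$;
\item for each wild gate, its index and the class from (b) of the assignment outside the $m$ blocks, in $\pw$ bits.
\end{itemize}
For large $\kappa'$ and small $\delta$, this takes at most $n/40$ bits. By Lemma~\ref{lem_jac} and the union bound, we can fix $y\in Y$ so that
\begin{equation}\label{eq_good}
|\E_{z\in\mathcal Q}\,FG|\le2^{-m/4}
\end{equation}
for every such pattern $G$ and every cube $\mathcal Q$, with this value of $y$, that is good for $G$. We then fix a pattern $G$ that satisfies \eqref{eq_corr} for this $y$.

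\emph{Step 3: density increment.} Let $X=X_1\times\ldots\times X_N$, where $X_b$ is a set of at least $2^{N/2}$ assignments to block $b$. Suppose that $\beta=|\E_{z\in X}FG|\ge2^{-k}$. We will find subsets $X_b'\subseteq X_b$, each of density at least $2^{-\pw}$, such that $|\E\,FG|\ge2\beta$ on their product. Starting from \eqref{eq_corr}, we can do this $k+1$ times while the sets stay larger than $2^{N/2}$. This contradicts $|FG|\le1$.

Sample $z,z'\in X$ independently, and choose $m$ random blocks. Let $\mathcal Q$ be the $m$-cube whose points agree with $z$ or $z'$ on each chosen block, and with $z$ elsewhere. We do not record which of the two assignments came from $z$. Then, given $\mathcal Q$, the point $z$ is uniform in it. Also, $\mathcal Q$ is a random $m$-face of the $N$-cube spanned by $z$ and $z'$.

Independently, sample a list $J$ of $k(k+4)w^{\kappa'}$ gates of $G$. Let $\mathcal E$ be the event that some gate in $J$ is wild on $\mathcal Q$. The points of $\mathcal Q$ are distinct except with probability $m2^{-N/2}$. If they are distinct and $\mathcal Q$ is not good, then $\mathcal E$ fails with probability at most $e^{-k-4}$. If $\mathcal Q$ is good, we have \eqref{eq_good}. Therefore
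\[
\big|\E[F(y,z)G(y,z)\mathbf 1_{\neg\mathcal E}]\big|\le m2^{-N/2}+e^{-k-4}+2^{-m/4}\le\beta/4 .
\]
So we can fix $J$ such that the function $\pi(z)=\Pr[\mathcal E\mid z,J]$ satisfies
\begin{equation}\label{eq_pi}
|\E_{z\in X}[FG\,\pi]|\ge3\beta/4,\qquad \E_{z\in X}\,\pi\le|J|\cdot\pw N^{-\gamma}\le1/4 .
\end{equation}
The second inequality holds for every $J$, by (c).

Split each $X_b$ according to the classes from (b) of all gates in $J$. This gives at most $T=2^{\pw}$ parts. Call a product of parts a \emph{cell}. Changing $z$ within its cell, one block at a time, does not change the gates of $J$ as functions on $\mathcal Q$. So $\pi$ is constant on cells. The cells in which some part has density below $2^{-k-2}/(NT)$ have total measure at most $2^{-k-2}\le\beta/4$. By \eqref{eq_pi}, the sums over the other cells $X'$ satisfy
\[
\sum_{X'}\Pr[X']\,\pi(X')\,|\E_{X'}FG|\ge\beta/2,\qquad \sum_{X'}\Pr[X']\,\pi(X')\le1/4 .
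\]
So one of these cells has $|\E_{X'}FG|\ge2\beta$, as required. It remains to construct the gates.

\begin{proof}[Proof of Lemma~\ref{lem_gates}]
Let $R=n^{c'}$ for a large integer constant $c'$, and let $[\,\cdot\,]$ denote rounding to the nearest multiple of $1/R$. Let $\varphi$ approximate $1/t$ on $[1/3,2n]$, and let $E$ approximate $\min\{e^t,10\}$ on $\R$, both to within $1/R$. For any constant $\epsilon>0$, either function can be taken piecewise polynomial, of constant degree, with $O(n^\epsilon\log n)$ pieces. For $\varphi$ we use Taylor polynomials on intervals of the form $[t,(1+n^{-\epsilon})t]$. For $E$ we use intervals of length $n^{-\epsilon}$ in $[-\ln R,\ln10]$, and constants outside. We round the coefficients and breakpoints so that they have a common denominator $n^{O(1)}$. The two values of $\epsilon$ are chosen below.

For a position $i$ and a head $h$ of the first layer, with scores $s_1,\ldots,s_n$, put
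\[
\tau_h=\lceil\max_js_j\rceil,\qquad \tilde U_h=\sum_j[e^{s_j-\tau_h}f_j],\qquad \tilde V_h=\sum_j[e^{s_j-\tau_h}]\in[1/3,2n].
\]
Let $\tilde g_i$ be the value of the first network, with rounded weights, on $[f_i]+\sum_h[O_h]\tilde U_h\varphi(\tilde V_h)$. It is within $n^{O(1)}/R$ of the true output, where the exponent does not depend on $c'$. The gates are
\[
(\tilde g_i)_a,\qquad E(\langle q,\tilde g_i\rangle-M),\qquad E(\langle q,\tilde g_i\rangle-M)\cdot(\tilde g_i)_a ,
\]
multiplied by a common denominator $n^{O(1)}$. Here $a$ is a coordinate, and $q\in(\mathbb Z/R)^d$ and $M\in\mathbb Z$ are bounded by $n^{O(1)}$. The sums are the single gates of the first kind, and the sums over $i$ of the gates of the other two kinds.

(a) For the output at position $j$, the tree asks for $\tilde g_j$ and computes the rounded queries $q$ of the second layer. For each $q$, let $S(M)=\sum_iE(\langle q,\tilde g_i\rangle-M)$. This is at least $1$ for the smallest $M$ and less than $1$ for the largest. Binary search finds $M$ with $S(M)\ge1>S(M+1)$. The second inequality implies $e^{\langle q,\tilde g_i\rangle-M}\le2e<10$ for all $i$. So the $d$ sums of the third kind, divided by $S(M)$, give the value of the head to within $n^{O(1)}/R$. This is enough if $c'$ is large.

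(b) A gate with index $i$ is a function of $x_i$ and of all $\tau_h,\tilde U_h,\tilde V_h$. The class of an assignment to $B$ records $x_i$ if $i\in B$. For each of the $2H$ possible queries of $i$, it also records $\tau_B=\lceil\max_{j\in B}s_j\rceil$ and the contributions of $B$ to $\tilde U_h$ and $\tilde V_h$ for $\tau_h=\tau_B,\ldots,\tau_B+O(\log n)$. For larger $\tau_h$ these contributions are zero.

(c) We pass to a random face in a constant number of stages. First take a random $N_1$-face, where $N_1=\lfloor\sqrt N\rfloor$. Let $\xi$ be a random point of it, and let $\xi'$ be the opposite point of the face. Each of these points is independent of the set of free blocks. Fix a query of $i$. Except with probability $2N_1/N$, the first block with the largest score is not free, both at $\xi$ and at $\xi'$. In that case the largest score is constant on the face. So, except with probability $O(HN_1/N)$, the letter $x_i$ and all $\tau_h$ are constant. Then all $\tilde U_h$ and $\tilde V_h$ are affine functions on the face.

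Let $\varphi$ have $O(N_1^{1/12}\log n)$ pieces. Apply Lemma~\ref{lem_restr}, after clearing denominators, to the differences between the $\tilde V_h$ and the breakpoints of $\varphi$. Except with probability $\pw N_1^{-1/12}$, the inputs of the network become polynomials of constant degree. Next, for each layer of the network in turn, apply Lemma~\ref{lem_restr} to the arguments of its ReLUs. Each ReLU becomes zero or the identity. After these stages, $\tilde g_i$ is a polynomial of constant degree on a face of dimension $N_*=n^{\Omega(1)}$.

Finally, let $E$ have $O(N_*^{1/12}\log n)$ pieces. Apply Lemma~\ref{lem_restr} to the differences between $\langle q,\tilde g_i\rangle-M$ and the breakpoints of $E$. The gate becomes a polynomial of constant degree on a face of dimension $n^{\Omega(1)}$, and it stays one on smaller faces. Every stage fails with probability at most $\pw\,n^{-\Omega(1)}$.
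\end{proof}
This completes the proof of Theorem~\ref{thm_wide}.
\end{proof}

\section{Construction}
To separate three layers from four, we define a language $L_{\mathrm{tab}}$. Cut the positions $1,2,\ldots$ into consecutive \emph{segments}. For the $s$-th segment, let $q$ be the least prime greater than its first position, and let $c$ be $2$ plus the exponent of $2$ in $s$. Thus every $c\ge2$ occurs infinitely often. Put
\[
k=\lceil q^{1/c}\rceil,\qquad t=k\lceil\log_2q\rceil,\qquad T=tq .
\]
The segment consists of, in this order:
\begin{itemize}
\item $q$ \emph{pairs} of positions, holding bits $(\alpha_i,\beta_i)$ for $i=0,\ldots,q-1$;
\item $k$ \emph{idle groups} of $q$ positions each;
\item $k$ \emph{tables}, the $j$-th of which holds bits $y_j[0],\ldots,y_j[T-1]$.
\end{itemize}
The $j$-th \emph{address} of the segment is the integer
\[
u_j=\sum_{i=0}^{q-1}(\alpha_i\oplus\beta_i)\cdot(i^j\bmod q).
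\]
The position of $y_j[u]$ is \emph{hit} if $u=u_j$ and $y_j[u]=1$. A word belongs to $L_{\mathrm{tab}}$ if it has an even number of hit positions. The word may end in the middle of a segment.

In the constructions below, the networks preserve the positional encoding and keep some zero coordinates for the results of attention. The first lemma is a variant of the parity construction of Xie et al.~\cite{xie}.

\begin{lemma}\label{lem_parity}
Suppose that a completely uniform transformer has computed a bit $b_i$ at every position $i$, with $b_1=0$. Let $S=\sum_ib_i$. With two more layers, it can output a number of sign $(-1)^S$ and absolute value at least $1/(2n^2)$.
\end{lemma}
\begin{proof}
Let $n\ge2$. Position $i$ gives the score $\ln i$ to position $1$ and the score $0$ to the others. It averages $b$ and the indicators of positions $1$ and $2$, obtaining $S/Z_i$, $i/Z_i$ and $1/Z_i$, where $Z_i=n-1+i$. The network computes $\nu_i=\relu(1/Z_i-|S+1-i|/Z_i)$. This is $1/Z_i$ for $i=S+1\le n$, and $0$ for other $i$. With $o_i=i\bmod2$ from the positional encoding, it then computes $\min\{\nu_i,o_i\}-\min\{\nu_i,1-o_i\}$. The second layer averages these numbers uniformly and gets $(-1)^S/(n(n+S))$.

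For $n=1$ the same computation gives $0$. To correct this, the second layer also obtains $1/n$ by averaging the indicator of position $1$, and adds $\relu(2/n-1)$ to the output.
\end{proof}

\begin{theorem}\label{thm_upper}
There are completely uniform transformers of size $O(\log n)$ that recognize $L_{\mathrm{IP}}$ with three layers and $L_{\mathrm{tab}}$ with four layers.
\end{theorem}
\begin{proof}
We first explain how to attend to a chosen interval. Suppose that $\mathbb N$ is cut into intervals, and that an interval starting at $g$ has length at most $2g$. Let $g(j)$ be the start of the interval that contains $j$. To \emph{target} an earlier interval that starts at $g$, position $i$ uses the scores
\[
B_i\big(\epsilon x_j-2(g(j)-g)^2\big),\qquad B_i=B\cdot i,
\]
where $\epsilon\in\{0,1\}$ and $B$ is a large constant. These scores are bilinear in the letters and a polynomially bounded positional encoding. They are nonnegative on the target, and at most $-B_i(g(j)-g)^2$ elsewhere. Suppose that the averaged value at position $j$ is $O(j^3)$. Then, whatever $n$ is, the other intervals change the result by $O(g^4e^{-B_i})<1/10$.

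For $L_{\mathrm{IP}}$, the intervals are single positions. An even position $i$ targets $i-1$ with $\epsilon=0$, and gets a number $a$ within $1/10$ of $x_{i-1}$. The minimum of $x_i$, $\relu(2a-1/2)$ and the indicator of even positions is $x_{i-1}x_i$ for even $i$, and $0$ for odd $i$. We finish by Lemma~\ref{lem_parity}.

For $L_{\mathrm{tab}}$, the intervals are the pairs, the idle groups and the single positions of the tables. By Bertrand's postulate, $q$ is at most twice any position of its segment.

In the first layer, the $i$-th position of the $j$-th idle group, $0\le i<q$, targets the $i$-th pair with $\epsilon=1$. It averages a coordinate that is $q^3$ at the first position of a pair, $-q^3$ at the second, and $0$ outside the pairs. If $a$ is the result, then $\relu(|a|-1)$ is $0$ when $\alpha_i=\beta_i$, and at least $q^2$ otherwise. The network takes its minimum with a coordinate of the positional encoding that is $q(i^j\bmod q)$ at this position and $0$ outside the idle groups. The result is exactly $q(\alpha_i\oplus\beta_i)(i^j\bmod q)$ in the idle groups, and $0$ elsewhere.

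In the second layer, the position of $y_j[u]$ targets the $j$-th idle group with $\epsilon=0$. It gets a number $a$ within $1/10$ of $u_j$. The minimum of the letter, $\relu(2-4|a-u|)$ and the indicator of table positions is $1$ at hit positions and $0$ at all others. We finish by Lemma~\ref{lem_parity}.

In both cases the positional encoding is polynomially bounded and the output is at least $1/(2n^2)$ in absolute value. So the size is $O(\log n)$.
\end{proof}

\begin{theorem}\label{thm_four}
For every $D$ there is $\delta>0$ such that, for infinitely many $n$, every 3-layer transformer that recognizes $L_{\mathrm{tab}}$ on length $n$, and whose positional encoding has dimension at most $D$, has size greater than $n^\delta$.
\end{theorem}
\begin{proof}
Let $c=\lceil80\kappa D\rceil$ and $\delta=1/(4c\kappa D)$, with $\kappa$ from Lemma~\ref{lem_cluster}. Let $n$ be the last position of a segment with this $c$ and with large $q$. Then $n=O(k^2q\log q)\le q^{1+3/c}$. Suppose that the size is $w\le n^\delta$. Then $w^{\kappa D}\le k/8$.

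Let $I$ be the positions of the bits $\alpha_i$ of this segment, let $\theta=q^{-10/c}$ and let $m=\lceil q^{2/3}\rceil$. We have $m(w/\theta)^{\kappa D}\le mkq^{1/8}\le q$, so Lemma~\ref{lem_cluster} applies. It gives a set $A$, which we regard as a subset of $\mathbb F_q$, and $2^\sigma$ classes for Bob, where $\sigma=O(q^{1-6/c})$.

Set $\beta_i=\alpha_i$ for $i\notin A$ and $\beta_i=0$ for $i\in A$. Put zeros in the idle groups and in all earlier segments. Let $y$ range over all contents of the tables. Let $z$ range over the assignments to $A$ with exactly $t$ ones. All addresses are then less than $T$, and the sign of the output is
\[
F(y,z)=(-1)^{y_1[u_1]+\ldots+y_k[u_k]} .
\]

We claim that, for random $z$, each value of $(u_1,\ldots,u_k)$ has probability at most $4q^{1-k}$. Let $\omega$ be a primitive complex $q$-th root of unity. For $\xi\in\mathbb F_q^k$, let $\chi_\xi(i)=\omega^{\xi_1i+\ldots+\xi_ki^k}$. By Weil's bound~\cite{weil}, $|\sum_{i\in\mathbb F_q}\chi_\xi(i)\overline{\chi_{\xi'}(i)}|\le k\sqrt q$ for $\xi\ne\xi'$. Suppose that $|\E_{i\in A}\chi_\xi(i)|>1/2$ for $s$ values of $\xi$. Multiply these $\chi_\xi$ by unit numbers that make their averages over $A$ positive, add them, and apply the Cauchy--Schwarz inequality on $A$. This gives
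\[
(sm/2)^2\le m\,(sq+s^2k\sqrt q).
\]
Since $m\ge8k\sqrt q$, we get $s\le q$. By Fourier inversion, the first $k$ power sums of $t$ independent elements of $A$ take any given values modulo $q$ with probability at most
\[
q^{-k}\sum_\xi|\E_{i\in A}\chi_\xi(i)|^t\le q^{-k}(q+q^k2^{-t})\le2q^{1-k}.
\]
As $t^2\le m$, these elements are distinct with probability at least $1/2$. The claim follows by conditioning on this event.

Let $a$ be the largest even number with $aT\le q^2/16$. Then $a\ge q^{1-2/c}\ge\sigma+k$. The moment $\E_y(\E_zF(y,z))^a$ is the probability that, for $a$ independent samples of $z$, each address of each table occurs an even number of times. For one table there are at most $(aT)^{a/2}$ such sequences of addresses. So the moment is at most
\[
(aT)^{ak/2}(4q^{1-k})^a\le(4q\cdot4^{-k})^a .
\]
By Markov's inequality, $|\E_zF(y,z)|>2^{-k}$ holds with probability at most $(4q\cdot2^{-k})^a\le2^{-a}$. Since $F(y,z)F(y_0,z)=F(y\oplus y_0,z)$, the assumption of Lemma~\ref{lem_forster} is satisfied. Together with Lemma~\ref{lem_cluster}, it gives $(k-1)/2-w^{\kappa D}\le w^\kappa$. This contradicts $w^{\kappa D}\le k/8$.
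\end{proof}

\begin{thebibliography}{99}
\bibitem{as} J.~Alman and Z.~Song. Fast attention requires bounded entries. \emph{NeurIPS}, 2023.
\bibitem{andreev} A.~E. Andreev. On a method for obtaining more than quadratic effective lower bounds for the complexity of $\pi$-schemes. \emph{Moscow Univ. Math. Bull.}, 42, 1987.
\bibitem{brs} R.~Beigel, N.~Reingold, and D.~Spielman. PP is closed under intersection. \emph{J. Comput. Syst. Sci.}, 50, 1995.
\bibitem{bhat} S.~Bhattamishra, M.~Hahn, P.~Blunsom, and V.~Kanade. Separations in the representational capabilities of transformers and recurrent architectures. arXiv:2406.09347, 2024.
\bibitem{cpa} S.~Chakrabarti, T.~Pitassi, and J.~Alman. Every bit counts: A theoretical study of precision--expressivity tradeoffs in quantized transformers. arXiv:2602.02707, 2026.
\bibitem{cpw} L.~Chen, B.~Peng, and H.~Wu. Theoretical limitations of multi-layer Transformer. \emph{FOCS}, 2025.
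\bibitem{cc} D.~Chiang and P.~Cholak. Overcoming a theoretical limitation of self-attention. \emph{ACL}, 2022.
\bibitem{dooley} G.~Dooley, A.~Yang, Y.~J. Zhu, D.~Chiang, P.~Cholak, and A.~Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.
\bibitem{dudley} R.~M. Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.}, 6, 1978.
\bibitem{forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.}, 65, 2002.
\bibitem{fklmss} J.~Forster, M.~Krause, S.~V. Lokam, R.~Mubarakzjanov, N.~Schmitt, and H.~U. Simon. Relations between communication complexity, linear arrangements, and computational complexity. \emph{FSTTCS}, 2001.
\bibitem{hahn} M.~Hahn. Theoretical limitations of self-attention in neural sequence models. \emph{TACL}, 8, 2020.
\bibitem{hsu} D.~Hsu. Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171, 2026.
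\bibitem{kkl} V.~Kabanets, D.~M. Kane, and Z.~Lu. A polynomial restriction lemma with applications. \emph{STOC}, 2017.
\bibitem{kane} D.~M. Kane. The correct exponent for the Gotsman--Linial conjecture. \emph{Comput. Complexity}, 23, 2014.
\bibitem{kw} D.~M. Kane and R.~Williams. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. \emph{STOC}, 2016.
\bibitem{ks} A.~Kozachinskiy and T.~Steifer. A completely uniform transformer for parity. arXiv preprint, January 2025.
\bibitem{ksw} A.~Kozachinskiy, T.~Steifer, and P.~Wa{\l}\c{e}ga. Parity, sensitivity, and transformers. arXiv:2602.05896, 2026.
\bibitem{strassen} A.~Kozachinskiy et al. Strassen attention, split VC dimension and compositionality in transformers. \emph{NeurIPS}, 2025.
\bibitem{ms} C.~Mauduit and A.~S\'ark\"ozy. On finite pseudorandom binary sequences I: Measure of pseudorandomness, the Legendre symbol. \emph{Acta Arith.}, 82, 1997.
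\bibitem{newman} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.
\bibitem{peng} B.~Peng, S.~Narayanan, and C.~Papadimitriou. On limitations of the transformer architecture. \emph{COLM}, 2024.
\bibitem{sht} C.~Sanford, D.~Hsu, and M.~Telgarsky. Representational strengths and limitations of transformers. \emph{NeurIPS}, 2023.
\bibitem{sherstov} A.~A. Sherstov. The unbounded-error communication complexity of symmetric functions. \emph{Combinatorica}, 31, 2011.
\bibitem{telgarsky} M.~Telgarsky. Neural networks and rational functions. \emph{ICML}, 2017.
\bibitem{vaswani} A.~Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem{weil} A.~Weil. On some exponential sums. \emph{Proc. Natl. Acad. Sci. USA}, 34, 1948.
\bibitem{xie} Q.~Xie, F.~Niu, J.~He, H.~Qiu, Q.~Zheng, X.~Wu, B.~Chong, and T.~He. Expressivity gains and frozen-KV bottlenecks in looped transformers. arXiv:2612.12433, 2026.
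\end{thebibliography}

\end{document}
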